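# Trading Memory for Search in Safe Policy Improvement: Quasi-Polynomial Strategies for Deterministic and Recoverable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safely improved policy can be tabulated offline, which takes memory for every state, or computed online by tree search, whose worst-case cost is exponential in the horizon. The usual compromise keeps one value in $F$ and searches exhaustively between stored states, at a cost exponential in $F$. We show that quasi-polynomial search suffices in two broad classes of finite discounted MDPs, without any metric, feature or low-rank structure.

For deterministic models, a table with $|S|/F$ entries gives an exactly optimal action at every state after $2^{O(\log^2(F|A|))}$ successor and predecessor queries. This cost depends on neither the number of states nor the horizon. For arbitrary stochastic models with effective horizon $H$, we also store the states at which one wrong action costs more than $u$. Then $(F|A|H/\epsilon)^{O((u/\epsilon)\log H)}$ expected simulations per decision give loss at most $\epsilon H$, for any $\epsilon\le\min(u,1)$.

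Both planners respect the constraint of Safe Policy Improvement with Baseline Bootstrapping. Their guarantees hold in the estimated model, which is solved once offline to build the table.

## 1 Introduction

Safe Policy Improvement (SPI) seeks a policy that does at least about as well as the baseline that collected a dataset. SPI with Baseline Bootstrapping (SPIBB) optimizes an estimated model while keeping the baseline's probabilities on rarely observed actions (Laroche et al. 2019).

Bianchi et al. (2025) approach large domains from two directions. SDP-SPIBB uses dynamic programming and stores the resulting policy. MCTS-SPIBB stores no policy and searches from the current state, with an asymptotic guarantee. They identify space complexity as a remaining bottleneck.

These methods are the two ends of a trade-off, and this paper studies what lies between them. *If the agent may keep only a fraction $1/F$ of the table, how much search restores the rest?*

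The standard answer is discouraging. One stores a value about every $F$ steps along optimal paths and examines all action sequences in between. This takes about $|A|^F$ queries, so $m$ queries reduce memory by a factor of only about $\log m$. The exponential seems hard to avoid, because the way to the next stored state may be one thin path among exponentially many decoys. We avoid it nevertheless.

The first method, PRUNE-SPIBB, uses stored values as upper bounds. If a decoy is reachable from many states, some of them are in the table, and their values limit how good the decoy can be. This keeps the list of candidate paths short while their length is repeatedly doubled.

The second method, SPREAD-SPIBB, handles arbitrary transition noise. It ends each plan with a short phase that disperses the agent over many states, so that a sparse table can evaluate the plan. Where dispersal is slow, the agent is confined to a small region, and planning far ahead is cheap.

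In summary, there are four contributions:

- *i)* An exact, horizon-free, quasi-polynomial trade-off for deterministic models (Theorem 3.1).
- *ii)* Its extension to models with little noise, and to access without predecessor queries (Theorem 3.2 and Proposition 3.3).
- *iii)* A trade-off for arbitrary stochastic models, quasi-polynomial for bounded $u/\epsilon$, in which states with mistakes costlier than $u$ are stored (Theorem 3.4).
- *iv)* A lower bound showing that the saving can be at most linear in the forward search performed over a horizon (Proposition 4.1).

The upper and lower bounds do not match. Models with both heavy noise and costly mistakes at most states remain open.

## 2 Background

### 2.1 Markov Decision Processes

We consider MDPs $\langle S,A,T,R,\gamma\rangle$ with $S=\{1,\dots,n\}$, rewards in $[0,1]$, and effective horizon $H=1/(1-\gamma)\ge2$. A terminal state $\bot$ is absorbing and has reward zero. The optimal value functions are $V^*$ and $Q^*$.

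The *loss* of a policy $\pi$ at $s$ is $V^*(s)-V^\pi(s)$. The *gap* of an action is $g(s,a)=V^*(s)-Q^*(s,a)$. A state is *$u$-critical* if one of its gaps exceeds $u$, and $n_u$ is the number of such states.

Models with $n_u=0$ for small $u$ are called *recoverable*. For example, a deterministic model in which every move can be undone in one step has $n_2=0$. Such models may still require planning over the whole horizon.

The *main successor* of $(s,a)$ is its most likely nonterminal successor, with ties broken by index, or $\bot$ if there is none. The *noise level* $p$ is the largest probability, over all pairs, of moving to a state other than the main successor or $\bot$.

### 2.2 Safe Policy Improvement with Baseline Bootstrapping

Let $M^{\mathcal D}$ be a model estimated from a dataset collected by a baseline $\pi_0$. The bootstrapped set $\mathcal B$ consists of the pairs observed fewer than $N_\wedge$ times. SPIBB maximizes value in $M^{\mathcal D}$ over
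$$\Pi_0=\{\pi:\pi(s,a)=\pi_0(s,a)\text{ for all }(s,a)\in\mathcal B\}.$$

This problem is itself an MDP. Its action $a$, for $(s,a)\notin\mathcal B$, plays each bootstrapped action with its baseline probability and plays $a$ otherwise. A state with only bootstrapped actions has one action, which follows the baseline.

From now on, all notation refers to this constrained MDP. Thus $V^*$ is the SPIBB optimum. Since $\pi_0\in\Pi_0$, a policy with loss $\epsilon H$ is at most $\epsilon H$ below the baseline in the model. Taking $\mathcal B=\emptyset$ gives ordinary planning.

The case $p=0$ includes all deterministic MDPs. It also includes SPIBB with $N_\wedge=1$ in a deterministic environment, when unobserved pairs are treated as terminal.

### 2.3 Planning with a Table

An offline stage solves the model and writes a table. An *entry* contains a state and at most the following: its optimal value, an action, another state, and a small integer. Values are stored exactly. Table lookups are free.

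Online, the planner accesses the model in one of three ways.

- A *query* at any state returns the rewards and successor distributions of its actions. We let $\Delta\ge2$ bound the number of action–successor pairs at a state.
- A *predecessor query* $(v,i)$ returns the $i$-th pair whose main successor is $v$, if it exists.
- A *simulation* of $(s,a)$ samples one reward and one successor.

Search cost is the number of these calls per decision. All constants in $O(\cdot)$ are absolute.

## 3 Safe Policy Improvement with Sparse Tables

For each method, we give the algorithm, its complexity and its guarantees. Complete proofs are in Appendix A.

### 3.1 PRUNE-SPIBB

Suppose first that $p=0$. View each pair $e=(s,a)$ as an edge from $s$ to its main successor $v$, carrying the map $f_e(x)=R(s,a)+\gamma T(v\mid s,a)x$. Then $V=V^*$ is the unique solution of
$$V(s)=\max_{e:s\to v}f_e(V(v)).\tag{1}$$
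More generally, a *path problem* is any system (1) with between one and $\Delta$ edges per state, whose affine maps have nonnegative intercepts and slopes in $(0,\gamma]$.

#### 3.1.1 Algorithm

Let $q$ be the smallest power of two with $q\ge\Delta$ and $q\ge(8\log_2q+4)F$. Put $J=2\log_2q$.

The algorithm maintains a stored set $L$ and a directed graph $G$ whose arcs start outside $L$. Loops are allowed, and parallel arcs are merged. An arc $(s,v)$ represents a finite nonempty set of walks from $s$ to $v$.

Let $h_{sv}$ be the maximum of the composed maps of these walks. It is a strictly increasing bijection of $\mathbb R$, and (1) gives $h_{sv}(V(v))\le V(s)$. The arc is *tight* if equality holds.

We call $(L,G)$ a *summary of length $\ell$* if:

1. Every represented walk has exactly $\ell$ edges or ends in $L$.
2. Every state outside $L$ has at most $q^2$ outgoing and $q^3$ incoming arcs.
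3. Every state outside $L$ has a tight outgoing arc.

The square $G^2$ keeps the arcs that end in $L$. It extends every other arc by each arc that can follow it. Every $s\notin L$ then has a tight arc in $G^2$. Let $z(s)$ be the largest endpoint of such an arc.

To prune $G^2$, set $\theta_s=n^2+s$ and give each arc the *key*
$$b(s,v)=\big(h_{sv}^{-1}(V(s)),\ (z(s)-v)\theta_s\big).\tag{2}$$
Pairs are ordered lexicographically. The first coordinate is the upper bound on $V(v)$ implied by $V(s)$. The second breaks ties.

Choose a set of *landmarks* outside $L$, and store $V$ and $z$ at each of them. For $v\notin L$, let $U(v)$ be the smallest key of an arc from a landmark to $v$, or $+\infty$ if there is none. For $v\in L$, put $U(v)=(V(v),0)$. If $U(v)=(x,y)$, define
$$\operatorname{score}(s,v)=\big(h_{sv}(x),\ y+v\theta_s\big).\tag{3}$$
The score is $+\infty$ when $U(v)$ is. Scores can be computed without knowing $V(s)$ or $z(s)$.

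Finally, call an arc *live* if $b(s,v)\le U(v)$. Only the offline stage needs this notion.

**Algorithm 1: Doubling a summary (offline)**

1. Form $G^2$, and make each state outside $L$ a landmark independently with probability $1/q$.
2. Store the landmarks and all states with more than $q^2$ live outgoing arcs.
3. At each remaining state, keep the $q^2$ arcs of highest score, or all arcs if there are fewer. Break ties by endpoint.
4. Store every state with more than $q^3$ kept incoming arcs, and delete its outgoing arcs.

The table is built by $J$ doublings. A final sample of states is then added to intersect the long optimal walks. Each entry records the round in which it was stored. The graphs themselves are discarded.

**Algorithm 2: PRUNE-SPIBB value at $s$ (online)**

1. If $s$ is stored, return its value.
2. Recursively reconstruct the outgoing arcs of $s$ in the last summary.
3. Solve the path problem on the edges occurring in these arcs. Fix stored states at their values, and allow stopping with value zero elsewhere.
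4. Return the value obtained at $s$.

The planner acts greedily with respect to these values.

#### 3.1.2 Complexity

Listing the arcs at one state requires $q^{O(1)}$ lists from the preceding summary. There are $O(\log q)$ summaries, so the cost is $q^{O(\log q)}$, where $q=O(\Delta+F\log F)$.

The walks need not be enumerated. Each $h_{sv}$ is represented by a formula of size $q^{O(\log q)}$, built from compositions and maxima.

#### 3.1.3 Theoretical Analysis

**Theorem 3.1 (Exact planning).** *Suppose $p=0$, and let $F\ge2$. There is a table with at most $n/F$ entries from which a deterministic planner computes $V^*(s)$ and an optimal action, at every state $s$, using*
$$2^{O(\log^2(F\Delta))}$$
*queries and predecessor queries. The same holds for every path problem.*

*Proof (sketch).* Sort the arcs entering a state by their keys. Apart from one designated tight arc per source, only the arcs up to the first landmark can be live. There are therefore $O(qn)$ live arcs in expectation. At each source, the live arcs are exactly those whose scores reach a certain threshold. Keeping the highest scores preserves them, although the planner does not know the threshold. See Appendix A.1. □

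For bounded $\Delta$, a budget of $m$ queries thus reduces the table by a factor $2^{\Omega(\sqrt{\log m})}$. This eventually exceeds every power of $\log m$.

**Theorem 3.2 (Low noise).** *Let the model have noise level $p$. For $F\ge2$ and $0<\epsilon<1$, put $r=\lceil(1+pH)\ln(1/\epsilon)\rceil$. A table with at most $n/F$ entries supports a stationary policy with loss at most $\epsilon H$ at every state, using*
$$2^{O(r\log^2(rF\Delta))}$$
*queries and predecessor queries per decision.*

*Proof (sketch).* Solve $r$ nested path problems, each of which values the non-main successors using the preceding one. See Appendix A.2. □

**Proposition 3.3.** *Predecessor queries can be removed from Theorems 3.1 and 3.2. The query bounds gain a factor $\operatorname{polylog}(n)$, and storage increases by $n/F+\operatorname{polylog}(nrF\Delta)$ bits, with $r=1$ for Theorem 3.1.*

The proof, in Appendix A.3, uses function inversion.

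### 3.2 SPREAD-SPIBB

We now allow arbitrary transitions and use only simulations. Fix an optimal deterministic policy $\pi^*$. Store its action at each $u$-critical state, and allow only that action there. This leaves $V^*$ unchanged and bounds all remaining gaps by $u$.

For simulation and analysis, we represent discounting by *killing* the process after each step with probability $1-\gamma$. Expected total reward then equals discounted value, and the expected lifetime is $H$. A killed process receives no final payoff.

#### 3.2.1 Algorithm

Set
$$\lambda=\frac\epsilon2,\qquad K=\left\lceil\frac{\ln H}{\ln(1+\lambda/(2u))}\right\rceil,\qquad \eta=\frac{\lambda}{K+3},\qquad \beta=\frac1{2F},\qquad D=\left\lceil\frac{H^2}{\beta^2\eta^2}\right\rceil.$$

The routine Solve finds a policy that controls the process until it leaves a given region. It takes a step reward, a sampler for the payoff on exit, and an accuracy. Lemma A.4 gives its standard implementation.

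**Algorithm 3: Grow$(s)$**

1. Set $N_0=\{s\}$.
2. For $i=1,\dots,D$:
   - Obtain $\pi_i$ from Solve on $N_{i-1}$, with step reward $-1$, exit payoff zero and accuracy one.
   - Simulate $\pi_i$ once from $s$. If it exits at $v_i$, set $N_i=N_{i-1}\cup\{v_i\}$. If it is killed, set $N_i=N_{i-1}$.

To *disperse* from $s$, call Grow$(s)$, choose $i\in\{1,\dots,D\}$ uniformly, and execute $\pi_i$ afresh until it leaves $N_{i-1}$. Let $\nu_s(v)$ be the probability of ending alive at $v$, averaged over all this randomness.

Offline, make each state a landmark independently with probability $\beta$. Define $\hat V(v)=V^*(v)/\beta$ at landmarks and $\hat V(v)=0$ elsewhere. Call $s$ *exceptional* if
$$\Big|\sum_v\nu_s(v)\big(\hat V(v)-V^*(v)\big)\Big|>\eta.\tag{4}$$
Store $V^*$ at the landmarks and at the exceptional states.

**Algorithm 4: Run$_j(s)$**

1. If $j=0$ and $s$ is exceptional, stop with final payoff $V^*(s)$.
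2. If $j=0$ and $s$ is not exceptional, disperse from $s$. Stop at the resulting state $v$ with final payoff $\hat V(v)$.
3. If $j\ge1$, call Grow$(s)$. Apply Solve to $N_D$ with step reward $R+\lambda$ and accuracy $\eta$, sampling exit payoffs by simulating Run$_{j-1}$. Follow the resulting policy until it exits at $v$, and continue with Run$_{j-1}(v)$.

The payoff of a run is the sum of $R+\lambda$ over its steps, plus its final payoff. Let $W_j(s)$ be its expectation. The bonus $\lambda$ favors runs long enough to pay for their dispersal phase.

SPREAD-SPIBB acts in epochs. At the start of an epoch, it estimates $W_1(s),\dots,W_K(s)$ by simulation and executes the run with the best estimate. It keeps the current region, local policy and stage in working memory.

#### 3.2.2 Complexity

Each region has at most $D+1$ states. Simulating Run$_j$ takes polynomially many simulations and polynomially many calls to Run$_{j-1}$. The nesting depth is $K=O((u/\epsilon)\log H)$, although a run may last for the whole horizon.

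#### 3.2.3 Theoretical Analysis

**Theorem 3.4 (Arbitrary noise).** *Let $F\ge2$ and $0<\epsilon\le\min(u,1)$. For every model, there is a table with at most $n_u+n/F$ entries for which SPREAD-SPIBB has loss at most $\epsilon H$ from every state. Its expected number of simulations per decision is*
$$\left(\frac{F|A|H}{\epsilon}\right)^{O((u/\epsilon)\log H)}.$$

*Proof (sketch).* The exit states in Grow are distinct, so dispersal puts mass at most $1/D$ on any state. Landmarks therefore evaluate it accurately. In expectation, dispersal also takes at most twice as long as $\pi^*$ takes to leave the grown region. Among $K$ successive regions, one takes little time compared with those before it. Dispersing there costs less than the accumulated bonus. See Appendix A.4. □

## 4 Limits and Discussion

Search cannot replace the table entirely, even when both favorable conditions hold.

**Proposition 4.1.** *There are constants $c,C>0$ with the following property. Let $m\ge1$ and $H\ge C\log(2m)$. Suppose a planner makes at most $m$ expected queries or simulations per decision, and no predecessor queries. If it achieves loss at most $H/4$ from every state of every deterministic model with $n$ states, three actions and gaps at most two, then its offline stage must store at least $cn/(Hm)-4$ bits on some model.*

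The proof is in Appendix A.5.

The results concern the resources needed to deploy a policy. Building the table still requires solving the model. The saving matters most when the model has a compact description, or when one model serves many reward functions.

All guarantees refer to the estimated model. Theorem 3.1 returns an exact SPIBB optimum, so it introduces no further error. We make no new claim about the statistical accuracy of the model. The constants in the exponents are large, and we report no experiments.

## 5 Related Work

### 5.1 Safe Policy Improvement

Castellini et al. (2023) and Bianchi et al. (2025) developed the search-based and table-based versions of SPIBB that motivate this paper. Engelen et al. (2026) reduce the size of the problem through an abstraction of known quality. Our tables require no abstraction.

### 5.2 Planning with Stored Values

Sparse sampling needs no table, but its cost is exponential in the horizon (Kearns et al. 2002). Efroni et al. (2020) store values at regularly spaced times and look ahead between them. This is the exponential trade-off described in the introduction. To our knowledge, no subexponential worst-case trade-off was known for exact planning in general deterministic models.

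Rust (1997) evaluates smooth stochastic kernels on random sets of states. SPREAD-SPIBB creates the required diffuseness through control. Its region growth is a controlled version of internal diffusion limited aggregation (Lawler et al. 1992). Bounded gaps are a familiar assumption in imitation learning (Ross et al. 2011). Ghugare et al. (2026) show that larger computational budgets make policy classes more expressive.

### 5.3 Time–Space Trade-offs

Landmark bounds for search are due to Goldberg and Harrelson (2005). Approximate distance oracles for undirected graphs combine landmarks with nested local balls (Thorup and Zwick 2005; Agarwal 2014). They are the closest deterministic relatives of Theorem 3.4. Theorem 3.1 is exact and applies to directed graphs.

The count of live arcs follows the random-sampling principle of Clarkson (1995) and Karger et al. (1995). Intersecting long paths with a sample goes back to Ullman and Yannakakis (1991). Barnes et al. (1998) obtain a saving of similar shape for the working space of directed reachability. Their algorithm takes time polynomial in the whole graph, whereas the query cost in Theorem 3.1 is independent of its size.

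Proposition 3.3 relies on Fiat and Naor (1999). Proposition 4.1 uses a standard advice-guessing argument, in the tradition of the preprocessing lower bounds of Yao (1990).

## 6 Conclusion and Future Work

In deterministic models, and in recoverable models at fixed $u/\epsilon$, quasi-polynomial search replaces all but a fraction $1/F$ of the value table. This gives a guaranteed middle ground between tabulating the SPIBB policy and recomputing it by tree search.

Three questions remain: *i)* whether polynomially many queries in $F$ suffice in deterministic models; *ii)* whether a comparable trade-off holds with both heavy noise and many critical states; and *iii)* whether the tables can be built with memory close to their final size.

## A Theoretical Analysis: Full Version

### A.1 Exact Planning

**Lemma A.1 (Pruning).** *Let $(L,G)$ be a summary of length $\ell$. For some choice of landmarks, Algorithm 1 produces a summary of length $2\ell$ and stores at most $4n/q$ further states.*

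*Proof.* Every walk represented in $G^2$ has $2\ell$ edges or ends in $L$. A tight arc of $G$ either ends in $L$ or can be followed by another tight arc. Hence $z(s)$ exists for every $s\notin L$. Call $(s,z(s))$ the *designated* arc of $s$.

We first show that
$$b(s,v)\ge(V(v),0),\quad\text{with equality exactly for designated arcs.}\tag{5}$$
If the arc is not tight, the first coordinate of its key exceeds $V(v)$. If it is tight, that coordinate equals $V(v)$, and $v\le z(s)$. This proves (5).

It follows that $U(v)\ge(V(v),0)$, so all designated arcs are live. No other arc into $L$ is live.

Next, non-designated arcs into the same state have distinct keys. Equal keys from sources $s,s'$ would give $a\theta_s=a'\theta_{s'}$ for integers $1\le a,a'<n$. Then
$$|a-a'|\,n^2=|a's'-as|<n^2.$$
Thus $a=a'$ and $s=s'$.

Fix $v\notin L$ and sort its non-designated incoming arcs by increasing key. The order does not depend on the landmarks of this round. The $i$-th arc is live only if none of the first $i-1$ sources is a landmark. The expected number of live arcs in this list is therefore at most
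$$\sum_{i\ge1}(1-1/q)^{i-1}=q.$$

Including designated arcs, there are at most $2qn$ live arcs in expectation. So the expected number of states with more than $q^2$ live outgoing arcs is at most $2n/q$. The expected number of landmarks is at most $n/q$. At most $nq^2$ arcs are kept, so step 4 stores at most $n/q$ states. Some choice of landmarks therefore stores at most $4n/q$ states in total.

It remains to show that a tight arc survives. The map
$$(x,y)\longmapsto\big(h_{sv}(x),\,y+v\theta_s\big)$$
is strictly increasing in lexicographic order. It sends $b(s,v)$ to $(V(s),z(s)\theta_s)$. Consequently,
$$(s,v)\text{ is live}\iff\operatorname{score}(s,v)\ge\big(V(s),z(s)\theta_s\big).$$
This threshold does not depend on $v$. Every live arc out of $s$ thus scores strictly higher than every non-live arc. An unstored state has at most $q^2$ live arcs, so it keeps all of them, including its designated arc. The degree bounds hold by construction. □

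**Lemma A.2 (Local reconstruction).** *Given the table, the incoming or outgoing arcs of an unstored state in the new summary can be computed from at most $q^{14}$ such lists in the old summary.*

*Proof.* A state outside $L$ has at most $q^4$ outgoing arcs in $G^2$, obtainable from $1+q^2$ old lists. It has at most $q^6$ incoming arcs in $G^2$, obtainable from $1+q^3$ old lists. Only states outside $L$ are expanded.

For a new outgoing list, compute the outgoing arcs in $G^2$. For each endpoint outside $L$, compute its incoming arcs in $G^2$. The table then determines $U$ and all the scores. This uses at most $3q^7$ old lists.

For a new incoming list, compute the incoming arcs in $G^2$ and the new outgoing list of each unstored source. This uses at most $1+q^3+3q^{13}\le q^{14}$ old lists. □

*Proof of Theorem 3.1.* Let $L_0$ contain the states with more than $q^3$ incoming edges. There are at most $nq$ edges, so $|L_0|\le n/q$. We allow $|L_0|\le2n/q$ for later use. The edges starting outside $L_0$ form a summary of length one.

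Applying Lemma A.1 $J$ times gives a summary $(L_J,G_J)$ of length $q^2$, with $|L_J|\le(4J+2)n/q$.

For each $s\notin L_J$, fix a walk that attains $V(s)$ on a tight arc. Since the edge maps are strictly increasing, every edge of this walk attains the maximum in (1). The walk ends in $L_J$, repeats a state, or visits more than $q^2$ distinct states.

Store each state independently with probability $1/q$. Also store $s$ if its walk is of the third kind and misses this sample. That event has probability at most $e^{-q}\le1/q$. Some outcome therefore adds at most $2n/q$ states. The table has at most
$$(4J+4)n/q\le n/F$$
entries.

Consider Algorithm 2 at an unstored state $s$. Its answer is at most $V(s)$, because it removes edges and uses stopping values no larger than $V$.

The fixed walk is among the edges it keeps. If that walk contains a stored state, following it to the first such state attains $V(s)$. Otherwise it repeats a state. Following it to its first cycle and repeating that cycle also attains $V(s)$, since every edge is optimal and the product of slopes tends to zero. The answer is therefore exact.

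By Lemma A.2, reconstruction uses at most $q^{14J}$ lists of the first summary, each costing $O(q^3)$ calls. Evaluating at most $\Delta$ successors gives an optimal action. The total is $q^{O(\log q)}=2^{O(\log^2(F\Delta))}$. □

### A.2 Low Noise

*Proof of Theorem 3.2.* Put $V_0=0$. For a pair $e=(s,a)$ with main successor $v_e$, define
$$f^{(i)}_e(x)=R(s,a)+\gamma\sum_{v\ne v_e}T(v\mid s,a)V_{i-1}(v)+\gamma T(v_e\mid s,a)x.$$
Let $V_i$ solve this path problem. Monotonicity and induction give $V_{i-1}\le V_i\le V^*$ and $V_i(\bot)=0$.

Let $d_i=\|V^*-V_i\|_\infty$. Take a state attaining this norm and an optimal action there. Let $p_e\le p$ be the probability of its non-main, nonterminal successors. Then
$$d_i\le\gamma(1-p_e)d_i+\gamma p_ed_{i-1},$$
and hence
$$d_i\le\frac{pH}{1+pH}\,d_{i-1}.$$
Since $d_0\le H$, we obtain $d_r\le\epsilon H$.

Because $V_{r-1}\le V_r$, the Bellman optimality update of $V_r$ is at least $V_r$. Iterating the Bellman operator of a greedy policy shows that this policy has value at least $V_r$.

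Apply Theorem 3.1 to each of the $r$ path problems, with compression factor $rF$. The tables have at most $n/F$ entries together. A query to problem $i$ requires one model query and at most $\Delta$ evaluations of $V_{i-1}$. Each level thus multiplies the cost by $2^{O(\log^2(rF\Delta))}$. □

### A.3 Removing Predecessor Queries

**Fact A.3 (Fiat and Naor 1999).** *For every $\phi:[N]\to[N]$ and $1\le B\le N$, there is a data structure of $B\operatorname{polylog}N$ bits that finds a preimage of any point in the image using $(N/B)^3\operatorname{polylog}N$ evaluations of $\phi$.*

*Proof of Proposition 3.3.* Predecessor lists are needed only at states with at most $q^3$ incoming edges. Color the edges with $k=q^7$ colors, using a pairwise independent hash function.

At such a state, two incoming edges share a color with probability at most $q^6/k=1/q$. Fix a hash function for which this happens at no more than $n/q$ of these states, and add them to $L_0$. The proof of Theorem 3.1 allowed for this addition.

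Let $\phi$ map an edge to its endpoint and color. Pad its domain, sending unused inputs to a dummy output, so that $N=nk+1$. Evaluating $\phi$ takes one model query.

Apply Fact A.3 with $B=\max\{1,n/(F\operatorname{polylog}N)\}$, choosing the polylogarithm to meet the storage bound. To list the predecessors of $v\notin L_0$, attempt to invert $(v,c)$ for every color $c$, and check each answer. This costs $\operatorname{poly}(q)\operatorname{polylog}(n)$ queries.

In Theorem 3.2, all path problems have the same edges and can share this structure. Inversion does not evaluate any $V_i$, so its overhead is paid only once. □

### A.4 Arbitrary Noise

We may assume $u\le H$, since no gap exceeds $H$. Then $K$, $1/\eta$ and $D$ are bounded by polynomials in $FH/\epsilon$.

**Lemma A.4 (Solve).** *Let a region contain $k$ states, including $s$. Suppose step rewards have absolute value at most two, and exit payoffs can be sampled independently with second moment at most $B^2$, where $B\ge1$. For $0<\alpha\le1$, polynomially many samples in $k|A|HB/\alpha$ yield a policy whose value at $s$ is within $\alpha$ of optimal in expectation.*

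*Proof.* For each pair $x$ in the region, let $P_x$ be its transition vector restricted to the region. Let $c_x$ be its expected step reward plus its expected payoff from exiting alive on that step. Estimate both from $M$ samples. Then
$$\mathbb E|\hat c_x-c_x|\le\frac{2+B}{\sqrt M},\qquad \mathbb E\|\hat P_x-P_x\|_1\le\sqrt{k/M}.$$

Every stationary policy has values bounded in absolute value by $2H+B$. Subtracting its true and empirical Bellman equations bounds its evaluation error by
$$H\max_x\Big(|\hat c_x-c_x|+(2H+B)\|\hat P_x-P_x\|_1\Big).$$
This bound is the same for all policies. Its expectation is at most $2Hk|A|(2H+B)\sqrt{k/M}$. An empirically optimal policy loses at most twice as much. □

A *segment* from $s$ calls Grow$(s)$ and follows $\pi^*$ until it leaves $N_D$ or is killed. Let $\tau(s)\ge1$ be its expected number of steps. Let $\Gamma(s,v)$ be the probability that it ends alive at $v$.

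**Lemma A.5 (Dispersal).** *For all $s,v$, we have $\nu_s(v)\le1/D$. The expected duration of dispersal from $s$ is at most $2\tau(s)$.*

*Proof.* Given $N_{i-1}$ and $\pi_i$, a fresh execution has the same law as the one simulated in Grow. Therefore
$$\nu_s(v)=\frac1D\sum_{i=1}^D\Pr(v_i=v).$$
The events in the sum are disjoint, because an exit state is immediately added to the region. This proves the first claim.

Let $t(N)$ be the expected number of steps of $\pi^*$ from $s$ before exit from $N$ or killing. It is nondecreasing in $N$. By Lemma A.4, the expected duration of $\pi_i$ is at most
$$\mathbb E\,t(N_{i-1})+1\le\mathbb E\,t(N_D)+1=\tau(s)+1\le2\tau(s).\qquad\square$$

*Proof of Theorem 3.4.*

**Table size.** The laws $\nu_s$ do not depend on the landmarks. The sum in (4) has mean zero and variance at most
$$\frac{H^2}{\beta}\sum_v\nu_s(v)^2\le\frac{H^2}{\beta D}\le\beta\eta^2.$$
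By Chebyshev's inequality, each state is exceptional with probability at most $\beta$. Some choice of landmarks therefore gives at most $2\beta n=n/F$ landmarks and exceptional states together. Fix that choice. The critical actions add at most $n_u$ entries.

**Payoffs measure gaps.** For any strategy stopped at a stopping time, telescoping the definition of the gap gives
$$\mathbb E\Big[\sum_tR_t+\mathbf 1_{\rm alive}V^*(s_{\rm end})\Big]=V^*(s)-\mathbb E\sum_tg(s_t,a_t).\tag{6}$$
The expected lifetime is finite, so the telescoping is valid.

Write $X_j=W_j-V^*$. A run invokes Run$_0$ at most once. By (4), replacing its final payoff by $V^*$ changes the expectation by at most $\eta$. Hence
$$\Big|X_j(s)-\mathbb E_{\mathrm{Run}_j(s)}\sum_t\big(\lambda-g(s_t,a_t)\big)\Big|\le\eta.\tag{7}$$

**Some run is good.** Equation (7) and Lemma A.5 give $X_0\ge-2u\tau-\eta$. The policy $\pi^*$ is a competitor in the call to Solve in Run$_j$, and its gaps are zero. So (6) gives
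$$X_j\ge\lambda\tau+\Gamma X_{j-1}-\eta.$$

Fix $s$, and put $t_i=(\Gamma^i\tau)(s)$ and $\Sigma_j=\sum_{i=0}^jt_i$. Since $\Gamma$ is substochastic, iteration yields
$$X_j(s)\ge\lambda\Sigma_{j-1}-2ut_j-(j+1)\eta.\tag{8}$$
The quantity $\Sigma_j$ is the expected duration of $j+1$ consecutive segments. Thus $1\le\Sigma_j\le H$.

If $2ut_j>\lambda\Sigma_{j-1}$ held for every $1\le j\le K$, we would have
$$\Sigma_K>\big(1+\lambda/(2u)\big)^K\ge H,$$
which is impossible. Therefore (8) implies
$$\max_{1\le j\le K}X_j(s)\ge-(K+1)\eta.$$

**Loss.** A run's payoff is nonnegative and at most twice its lifetime plus $H/\beta$. Its second moment is therefore at most $(4H/\beta)^2$. Polynomially many simulated runs suffice to choose an index whose mean payoff is within $\eta$ of the best, in expectation.

By (7), every epoch then satisfies
$$\mathbb E\sum_t\big(\lambda-g(s_t,a_t)\big)\ge-(K+3)\eta=-\lambda.$$
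An epoch contains at least one step. Consequently,
$$\mathbb E\sum_tg(s_t,a_t)\le2\lambda\,\mathbb E[\text{number of steps in the epoch}].$$
This holds conditionally on the past at the start of every epoch. Summing over epochs bounds the expected total gap by $2\lambda H=\epsilon H$. By (6), the expected total gap equals the loss.

**Search cost.** Let $c_j$ be the largest expected cost of simulating Run$_j$ from any state. Lemma A.4 gives a polynomial $P$ in $F|A|H/\epsilon$ with
$$c_0\le P,\qquad c_j\le P(1+c_{j-1}).$$
A real decision requires at most one choice of an epoch's index, one call to Grow and one further call to Solve. Its expected cost is therefore $P^{O(K)}$. □

### A.5 Lower Bound

*Proof of Proposition 4.1.* Put $Q=\lceil24H(m+1)\rceil$, and choose $d$ with $200Q\le2^d<400Q$. For sufficiently large $C$, we have $H\ge4(d+1)$.

**The models.** Take $k=\lfloor(n-2)/2^{d+1}\rfloor$ complete binary trees of depth $d$, together with an absorbing goal that pays one per step. All remaining states are absorbing, and all other rewards are zero. If $k\le0$, the claim is trivial.

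The three actions move left, right and up. An unavailable move leaves the state unchanged. Each tree has one secret leaf, at which the left action leads to the goal. Choose these leaves independently and uniformly.

Any action increases the distance to the goal by at most one. All gaps are therefore at most $H(1-\gamma^2)\le2$. Each root has optimal value $H\gamma^{d+1}\ge3H/4$.

**With the stored string.** From each root, the planner's hitting time $\sigma$ of the goal satisfies $\mathbb E\gamma^\sigma\ge1/2$. Hence
$$\Pr(\sigma\le2H)\ge\tfrac12-e^{-2}>\tfrac13.$$
By Markov's inequality, it finds that tree's secret within $Q$ calls and real steps with probability at least $1/4$.

Run it from all $k$ roots, stopping each run after $Q$ calls and steps. With probability at least $1/8$, it finds at least $k/8$ secrets. If the stored string has $b$ bits, guessing it gives a procedure that does so without preprocessing, with probability at least $2^{-b}/8$.

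**Without the stored string.** This procedure tests at most $kQ$ leaves. Call a test *early* if fewer than half of the leaves in its tree were tested before. Given the past, an early test discovers a new secret with probability at most $2^{1-d}$.

At most $kQ/2^{d-1}\le k/100$ trees receive a test that is not early. Finding $k/8$ secrets therefore requires at least $j=\lceil k/16\rceil$ early discoveries. The probability of this is at most
$$\binom{kQ}{j}2^{(1-d)j}\le\left(\frac{32eQ}{2^d}\right)^j\le2^{-k/16}.$$
Comparing the two probabilities gives $b\ge k/16-3\ge cn/(Hm)-4$. □
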